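# Sign-Based Variance Reduction: A One-Step Convergence Proof via a Smoothed Error Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sign-based Stochastic Variance Reduction (SSVR) method of Jiang et al. (2024) finds a point with expected gradient $l_1$-norm $\mathcal O(d^{1/2}T^{-1/3})$ after $T$ iterations in dimension $d$. The proofs of this rate known to us have two stages. They bound the estimation error over many iterations, and then insert that bound into a separately summed descent inequality. We show that the first stage can be dropped. Once a constant coordinate is appended to the error vector, its length satisfies a linear one-step inequality, which cancels the error term in the descent inequality. One telescoping sum then proves the theorem, for every choice of batch sizes. The same argument gives the finite-sum rate $\mathcal O(m^{1/4}d^{1/2}T^{-1/2})$ and extends to generalized smoothness and affine variance.

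## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is differentiable, bounded below and possibly non-convex. The algorithm sees $f$ through stochastic gradients satisfying $\mathbb E_\xi[\nabla f(x;\xi)]=\nabla f(x)$.

For smooth objectives, signSGD has the rate $\mathcal O(d^{1/2}T^{-1/4})$ in the $l_1$-norm (Bernstein et al., 2018). The SSVR method of Jiang et al. (2024) instead takes the sign of the STORM estimator $v_t$ (Cutkosky and Orabona, 2019). Their main result, Theorem 1 of that paper, is the rate $\mathcal O(d^{1/2}T^{-1/3})$ under average smoothness and bounded variance.

The analysis has to deal with a mismatch in the error $e_t=v_t-\nabla f(x_t)$. A sign step loses an amount proportional to $\|e_t\|$, whereas the recursion for the estimator concerns $\|e_t\|^2$. Earlier proofs therefore sum or unroll that recursion separately, take a square root, and return to the descent inequality. *Can the rate be proved without any multi-step analysis of the estimator?*

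It can. Let $\sigma$ be the noise level, $L$ the smoothness constant and $\varepsilon=(\sigma+L)T^{-1/3}$. With step size $\eta=d^{-1/2}T^{-2/3}$ and momentum parameter $\beta=T^{-2/3}$, we show that

$$\Phi_t=f(x_t)+2\sqrt{\|e_t\|^2+\varepsilon^2}\quad\text{satisfies}\quad \mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\|\nabla f(x_t)\|_1+\frac{5(\sigma+L)}{T},$$

where $\mathbb E_t$ conditions on the past. Summing over $t$ gives the rate.

Our contributions are the following.

- We reprove the main theorem of Jiang et al. (2024) with the same algorithm, assumptions and rate. A triangle inequality in $\mathbb R^{d+1}$ replaces the multi-step error analysis, and no large initial batch is needed.
- We obtain their finite-sum theorem by changing one variance estimate.
- We obtain their stochastic rate under weaker assumptions by letting $\varepsilon$ depend on the iterate. This replaces two lemmas that they prove by induction.

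The rates are not new, and the descent inequality and the bias–variance identity enter as they do in earlier proofs. The simplification lies in how they are combined, as Table 1 shows. We do not treat majority vote.

**Table 1.** Proofs of the $T^{-1/3}$ rate for sign-based or normalized STORM.

| Analysis | Multi-step error analysis | Sums over time | Initial batch |
|---|---|---|---|
| Jiang et al. (2024, 2026) | sum the squared recursion, then apply Jensen's inequality across time | two | order $T^{1/3}$ |
| Liu et al. (2023); Qian et al. (2025) | unroll, use orthogonality across time, sum geometric series | nested | constant |
| **Theorem 1** | none | one | one sample |

## 2 Related work

We review the earlier proofs and record the ideas that we borrow.

### 2.1 Analyses of sign-based methods

Jiang et al. (2024) bound the loss of a sign step by examining the coordinates whose signs are wrong. They control this loss through the time average of $\mathbb E\|e_t\|^2$, and the initial error in that average is what calls for a large first batch. Jiang et al. (2026) follow the same plan for a distributed method.

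The sign also maximizes a linear function over a cube. This gives a bound on the loss without case distinctions, by a comparison that is standard for stochastic Frank–Wolfe methods (see Mokhtari et al., 2020). We use that comparison. Qian et al. (2025) study variance-reduced steps over general norm balls, and their result already shows that one initial sample suffices.

### 2.2 Analyses of momentum and variance reduction

Adding an error penalty to the objective is a standard idea. Cutkosky and Orabona (2019) use the squared error for unnormalized STORM, and Khirirat et al. (2024) use an unsquared compression error for normalized error feedback. The momentum error of a normalized method is usually unrolled, following Cutkosky and Mehta (2020). Liu et al. (2023) do this for normalized STORM and credit the representation to lecture notes of Cutkosky, among other sources.

The function $\sqrt{s^2+\varepsilon^2}$ is the classical Charbonnier, or pseudo-Huber, smoothing of $|s|$ (Charbonnier et al., 1994). The closest device we know in this setting is in Lemmas 3 and 4 of Jiang et al. (2024); see also Jin et al. (2021). Those lemmas carry accumulated variance under a square root during an induction on the unrolled error. We have not seen the smoothed norm used as a one-step potential for this method.

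## 3 The proposed analysis

This section states the methods and their guarantees, and the appendices contain the proofs. We write $\|\cdot\|$ for the Euclidean norm and $\Delta_f=f(x_1)-\inf f$. The map $\operatorname{Sign}$ acts coordinatewise, with any fixed convention $\operatorname{Sign}(0)\in[-1,1]$.

### 3.1 Sign-based stochastic variance reduction

Let $G_t(x)$ be the average of $\nabla f(x;\xi)$ over a fresh batch of independent samples. The batch has size $B_0$ for $t=1$ and size $B_1$ afterwards.

> **Algorithm 1: SSVR (Jiang et al., 2024).** Start from $x_1$ and $v_1=G_1(x_1)$. For $t=1,\dots,T$, set
> $$x_{t+1}=x_t-\eta\operatorname{Sign}(v_t),\qquad v_{t+1}=G_{t+1}(x_{t+1})+(1-\beta)\bigl(v_t-G_{t+1}(x_t)\bigr).$$
> Output $x_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run.

The last estimator $v_{T+1}$ is used only in the proof. We make the same two assumptions as Jiang et al. (2024).

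**Assumption 1** (Average smoothness). For all $x,y$,
$$\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2** (Bounded variance). For all $x$,
$$\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any $\eta>0$, $\beta\in(0,1]$ and $B_0,B_1\ge1$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(x_\tau)\|_1\le\frac{\Delta_f}{\eta T}+\frac{2\sigma\sqrt d}{\beta T}+4\sigma\sqrt{\beta d}+\frac{5L\eta d}{\sqrt\beta}. \tag{2}$$

*In particular, $\beta=T^{-2/3}$ and $\eta=d^{-1/2}T^{-2/3}$ give*

$$\mathbb E\|\nabla f(x_\tau)\|_1\le(\Delta_f+6\sigma+5L)\,\frac{d^{1/2}}{T^{1/3}}.$$

**Remark:** By (2), the rate holds for any $\beta$ and $\eta$ of these orders. Taking $B_0$ of order $T^{1/3}$ and $B_1$ constant gives Theorem 1 of Jiang et al. (2024), including the linear dependence on $\Delta_f+\sigma+L$ in their proof.

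**Remark:** The role of $\varepsilon$ can be seen at $e_t=0$. One step of noise, of size $\delta$, can raise $\|e_t\|$ by $\delta$, which is of order $T^{-2/3}$. It raises the smoothed norm by at most $\delta^2/(2\varepsilon)$, which is of order $1/T$ and can be paid $T$ times.

### 3.2 The finite-sum structure

Now suppose that $f=\frac1m\sum_{i=1}^m f_i$.

**Assumption 3** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

> **Algorithm 2: SSVR-FS (Jiang et al., 2024).** Use the steps and output of Algorithm 1, with $v_1=\nabla f(x_1)$ and
> $$v_{t+1}=\nabla f_i(x_{t+1})+(1-\beta)\bigl(v_t-\nabla f_i(x_t)\bigr)-\beta\bigl(\nabla f_i(y)-\nabla f(y)\bigr).$$
> Here $i$ is a fresh uniform index. The snapshot is $y=x_s$, where $s$ is the largest element of $\{1,m,2m,\dots\}$ with $s\le t+1$.

**Theorem 2.** *Let Assumption 3 hold. With $\beta=1/m$ and $\eta=m^{-1/4}d^{-1/2}T^{-1/2}$, Algorithm 2 satisfies*

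$$\mathbb E\|\nabla f(x_\tau)\|_1\le(\Delta_f+9L)\,\frac{m^{1/4}d^{1/2}}{T^{1/2}}.$$

**Remark:** This is Theorem 2 of Jiang et al. (2024), with explicit constants.

## 4 Conclusion

Measuring the estimation error by a smoothed norm lets the progress of the estimator pay for the loss of a sign step within the same iteration. The convergence rate of SSVR then follows from one telescoping sum. The argument uses only the conditional mean and variance of one estimator update, so it also applies to finite sums and to gradient-dependent noise.

## References

- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud. Two deterministic half-quadratic regularization algorithms for computed imaging. *ICIP*, 1994.
- Z. Chen, Y. Zhou, Y. Liang, and Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.
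- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- W. Jiang, S. Yang, W. Yang, and L. Zhang. Efficient sign-based optimization: Accelerating convergence via variance reduction. *NeurIPS*, 2024. arXiv:2406.00489.
- W. Jiang, Z. Li, and L. Zhang. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.
- J. Jin, B. Zhang, H. Wang, and L. Wang. Non-convex distributionally robust optimization: Non-asymptotic analysis. *NeurIPS*, 2021.
- S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, and P. Richtárik. Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. arXiv:2410.16871, 2024.
- Z. Liu, S. Jagabathula, and Z. Zhou. Near-optimal non-convex stochastic optimization under generalized smoothness. arXiv:2302.06032, 2023.
- A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*, 21, 2020.
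- X. Qian, H. Rammal, D. Kovalev, and P. Richtárik. Muon is provably faster with momentum variance reduction. arXiv:2512.16598, 2025.

## A Proof of Theorem 1

Write $g_t=\nabla f(x_t)$ and $e_t=v_t-g_t$. Every step has length at most $r=\eta\sqrt d$. Set

$$\delta=\beta\sigma+Lr,\qquad \varepsilon=\delta/\sqrt\beta,\qquad u_t=\|(e_t,\varepsilon)\|=\sqrt{\|e_t\|^2+\varepsilon^2}.$$

**The objective.** Since $\langle v_t,\operatorname{Sign}(v_t)-\operatorname{Sign}(g_t)\rangle\ge0$, we have

$$\|g_t\|_1-\langle g_t,\operatorname{Sign}(v_t)\rangle\le\langle e_t,\operatorname{Sign}(v_t)-\operatorname{Sign}(g_t)\rangle\le2\sqrt d\,u_t.$$

By Assumption 1 and Jensen's inequality, $\nabla f$ is $L$-Lipschitz, so $f(x_{t+1})\le f(x_t)+\langle g_t,x_{t+1}-x_t\rangle+Lr^2/2$. Therefore

$$f(x_{t+1})\le f(x_t)-\eta\|g_t\|_1+2ru_t+Lr^2/2. \tag{3}$$

**The estimator.** Let $\mathbb E_t$ condition on the first $t$ batches, which determine $x_t$, $v_t$ and $x_{t+1}$. With $G=G_{t+1}$, the update is

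$$v_{t+1}=(1-\beta)v_t+\beta G(x_t)+\bigl[G(x_{t+1})-G(x_t)\bigr].$$

By the two assumptions, the two random terms have conditional standard deviations (centered $L^2$ norms) at most $\beta\sigma$ and $Lr$. Batching can only reduce these. The standard deviation of their sum is thus at most $\delta$, and unbiasedness gives the mean:

$$\mathbb E_te_{t+1}=(1-\beta)e_t,\qquad \mathbb E_t\|e_{t+1}-\mathbb E_te_{t+1}\|^2\le\delta^2. \tag{4}$$

Now $\varepsilon^2+\delta^2=(1+\beta)\varepsilon^2\le(1+\beta)^2\varepsilon^2$, so the noise can be absorbed into the extra coordinate. Jensen's inequality, the bias–variance identity and the triangle inequality give

$$\begin{aligned}\mathbb E_tu_{t+1}&\le\sqrt{(1-\beta)^2\|e_t\|^2+(1+\beta)^2\varepsilon^2}\\&=\bigl\|(1-\beta)(e_t,\varepsilon)+(0,2\beta\varepsilon)\bigr\|\le(1-\beta)u_t+2\beta\varepsilon.\end{aligned} \tag{5}$$

**The sum.** Put $\Phi_t=f(x_t)+(2r/\beta)u_t$. Adding $2r/\beta$ times (5) to (3) cancels the term $2ru_t$:

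$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\|g_t\|_1+4r\varepsilon+Lr^2/2.$$

Take expectations, which are finite by (5) and because the iterates stay in a fixed ball, and sum over $t$. Using $u_1\le\|e_1\|+\varepsilon$ and $u_{T+1}\ge\varepsilon$, we obtain

$$\eta T\,\mathbb E\|\nabla f(x_\tau)\|_1\le\Delta_f+\frac{2r}{\beta}\,\mathbb E\|e_1\|+T\Bigl(4r\varepsilon+\frac{Lr^2}{2}\Bigr). \tag{6}$$

Since $\mathbb E\|e_1\|\le\sigma$ and $\beta\le1$, dividing by $\eta T$ gives (2). ∎

## B Proof of Theorem 2

The derivation of (6) used only the $L$-smoothness of $f$ and property (4), with $\varepsilon=\delta/\sqrt\beta$. The update of Algorithm 2 can be written as

$$v_{t+1}=(1-\beta)v_t+\beta\nabla f(y)+\beta\bigl[\nabla f_i(x_t)-\nabla f_i(y)\bigr]+\bigl[\nabla f_i(x_{t+1})-\nabla f_i(x_t)\bigr].$$

Its conditional mean is $g_{t+1}+(1-\beta)e_t$. Since $\|x_t-y\|\le mr$ and $\beta=1/m$, each of the two random terms has norm at most $Lr$. Hence (4) holds with $\delta=2Lr$, and $\varepsilon=2Lr\sqrt m$.

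Here $e_1=0$ and $Tr^2=m^{-1/2}$, so the right side of (6) is at most $\Delta_f+8L+L/2$. Dividing by $\eta T$ proves the theorem. ∎

## C Results under weaker assumptions

We now let both the noise and the smoothness constant grow with the gradient.

**Assumption 4** (Gradient-dependent noise and smoothness). There is $M\ge1$ such that, with $\ell(x)=M(1+\|\nabla f(x)\|)$ and whenever $\|y-x\|\le1/M$,

$$\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\ell(x)^2,\qquad \mathbb E_\xi\|\nabla f(y;\xi)-\nabla f(x;\xi)\|^2\le\ell(x)^2\|y-x\|^2.$$

**Remark:** This follows from the two hypotheses of Theorem 5 in Jiang et al. (2024). The first is expected $\alpha$-symmetric generalized smoothness. Under it, Proposition 4 of Chen et al. (2023) gives a constant $C$ such that, for $\|y-x\|\le1$,

$$\mathbb E_\xi\|\nabla f(y;\xi)-\nabla f(x;\xi)\|^2\le C\bigl(1+\mathbb E_\xi\|\nabla f(x;\xi)\|^2\bigr)\|y-x\|^2.$$

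The second bounds the variance by $\Gamma^2\|\nabla f(x)\|^2+\Lambda^2$. Together they imply Assumption 4 for large enough $M$. The proof below does not use this remark.

**Theorem 3.** *Let Assumption 4 hold. Run Algorithm 1 with $B_0\ge1$, $B_1=B\le\sqrt T$, $\beta=B^{1/3}T^{-2/3}$ and $\eta=\beta/\sqrt d$. If $N=BT\ge(26M^2\sqrt d)^3$, then*

$$\mathbb E\|\nabla f(x_\tau)\|_1\le2\bigl(\Delta_f+6\ell(x_1)+13M^2\bigr)\frac{d^{1/2}}{N^{1/3}}.$$

**Remark:** Taking $B$ of order $d$ recovers the parameters and rate of Theorem 5 in Jiang et al. (2024), whose proof also requires $T$ to be at least of order $d^2$. The choice $B=1$ is allowed as well.

### C.1 Proof of Theorem 3

Write $\ell_t=\ell(x_t)$. Since $T\ge N^{2/3}\ge M^2$, we have $r=\beta\le T^{-1/2}\le1/M$. By Jensen's inequality, $\|\nabla f(y)-g_t\|\le\ell_t\|y-x_t\|$ on the segment from $x_t$ to $x_{t+1}$. Thus (3) holds with $L$ replaced by $\ell_t$, and $|\ell_{t+1}-\ell_t|\le M\beta\ell_t$.

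A batch divides standard deviations by $\sqrt B$, so (4) holds with $\delta_t=2\beta\ell_t/\sqrt B$. Set

$$\varepsilon_t=\delta_t/\sqrt\beta,\qquad u_t=\|(e_t,\varepsilon_t)\|,\qquad \Phi_t=f(x_t)+2u_t.$$

Then $\beta\varepsilon_t=2\ell_t/T$ and $|\varepsilon_{t+1}-\varepsilon_t|\le M\beta\varepsilon_t$. The computation in (5) gives

$$\mathbb E_tu_{t+1}\le\mathbb E_t\|(e_{t+1},\varepsilon_t)\|+|\varepsilon_{t+1}-\varepsilon_t|\le(1-\beta)u_t+\frac{2(2+M)\ell_t}{T}.$$

Add twice this inequality to (3), and use $r^2\le1/T$ and $M\ge1$:

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\|g_t\|_1+\frac{13M^2(1+\|g_t\|)}{T}\le\Phi_t-\frac\eta2\|g_t\|_1+\frac{13M^2}{T}.$$

The last step uses $\|g_t\|\le\|g_t\|_1$ and $\eta T=N^{1/3}/\sqrt d\ge26M^2$. Take expectations and sum over $t$. Since $\mathbb Eu_1\le\ell_1+\varepsilon_1\le3\ell_1$ and $\Phi_{T+1}\ge\inf f$, we get

$$\frac{\eta T}{2}\,\mathbb E\|\nabla f(x_\tau)\|_1\le\Delta_f+6\ell_1+13M^2,$$

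which is the claimed bound. ∎
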